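# Exact Capacity of Small-World Networks with Rewiring for 4 ≤ k ≤ n/8

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small-world network with rewiring arises from a ring lattice with $n$ nodes and even degree $k$ when each edge is redirected with probability $p$. Costa and Barros placed its max-flow min-cut capacity between $k-O(\sqrt{k\ln n})$ and $k$. We replace these bounds by an identity. For $4\le k\le n/8$ and every $p$, with high probability, the capacity equals the minimum degree, and the network contains $k/2$ edge-disjoint spanning trees. For $8\le k\le n/8$, with high probability, the maximum flow between every two nodes equals the smaller of their degrees. The thresholds $4$ and $8$ in the two identities cannot be lowered. If in addition $kp=o(n/\ln n)$, we obtain the asymptotic distribution of the capacity. In this range, and for $k\to\infty$, rewiring preserves the capacity to first order if and only if $k\ln(e/p)/\ln n\to\infty$.

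## I. Introduction

### A. Small-World Graphs and Their Capacity

Watts and Strogatz [1] observed that redirecting a few edges of a ring lattice shortens its paths drastically while leaving most of its clustering intact. In a communication network this operation has a possible cost. A rewired edge is missing from its old position, and an accumulation of missing edges could form a bottleneck.

Costa and Barros [2] studied this question through the global minimum cut, which they call the capacity. Their Theorem 3, summarized as "rewiring does not alter capacity", states that with high probability the capacity lies in the interval

$$\Big[\,k-\sqrt{2(d+2)k\ln n},\;k\,\Big], \tag{1}$$

where $d>0$ is a parameter governing the error probability. The lower bound does not depend on $p$, and it is vacuous for $k\le 2(d+2)\ln n$, which includes all networks of bounded degree. Our goal is to identify the bottleneck exactly and to determine its size.

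### B. Related Work

The argument for (1) applies Karger's sampling theorem [3]. That theorem concerns independent edges, whereas rewired edges are dependent. In a sequel [4], Costa and Barros regard the original construction as intractable for this reason, and give $(1\pm\epsilon)k$ bounds on source-to-terminal capacities for a variant with independent edges. We know of no sharper capacity result for the original construction. Our proofs treat it directly and do not use (1).

Identities of the kind we prove are classical for random graphs without an underlying lattice. Bollobás and Thomason [5] showed that connectivity equals minimum degree in the Erdős–Rényi process. Consider also the graph in which every node chooses a fixed number $m\ge2$ of random neighbors, which resembles our case $p=1$. Fenner and Frieze [6] proved that it is $m$-connected with high probability, and Frieze and Łuczak [7] found $m$ edge-disjoint spanning trees in it. In other random network models, the agreement of maximum flow with the smaller terminal degree has been observed numerically [8].

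For the rewired lattice, the binomial-plus-Poisson form of a typical degree is due to Barrat and Weigt [9]. Alimohammadi, Işık and Saberi [10] established the local limit. Meunier and O'Rourke [11] coupled the model to one with independent edges in order to find its limiting spectrum. These results describe averages over nodes, while the capacity depends on the worst cut.

Among our tools, the embedding of random choices in independent clocks is an idea from urn theory [12], and the transfer-matrix identity in Lemma 5 is standard in statistical mechanics.

### C. Our Contributions

The following results hold for arbitrary $p=p(n)\in[0,1]$, subject to the stated restrictions.

- *The capacity is the minimum degree.* For $4\le k\le n/8$, with high probability no cut is smaller than the smallest cut around a single node. This fails for $k=2$.

- *All maximum flows are determined by degrees.* For $8\le k\le n/8$, with high probability the maximum flow between any two nodes is the smaller of their degrees, simultaneously for all pairs. This fails for $k=4$ and $k=6$.

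- *Distribution of the capacity.* For $4\le k\le n/8$ and $kp=o(n/\ln n)$, we give the distribution function up to an error $o(1)$. For fixed $k\ge4$ and fixed $p>0$, rewiring halves the capacity. For $\ln n\ll kp\ll n/\ln n$ and $k\le n/8$, the loss is asymptotic to $\sqrt{kp(2-p)\ln n}$.

- *Rewiring preserves the number of disjoint spanning trees.* For $4\le k\le n/8$, this number is exactly $k/2$ with high probability, as it is in the lattice.

Section II defines the model. Section III develops the estimates on degrees and cuts, from which Section IV derives the theorems. Section V concludes, and the appendix treats the exceptional small degrees.

## II. Small-World Networks with Rewiring

Let $V=\mathbb Z_n$ and $k=2m$. The ring lattice consists of the *lattice arcs* $(u,u+j)$ with $u\in V$ and $1\le j\le m$. We call $u$ the *tail* and $u+j$ the *old head*. Orientations serve only for bookkeeping: the network is undirected and its edges have unit capacity.

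**Definition 1 (Network with Rewiring).** Each lattice arc is *marked* independently with probability $p$. The arcs are processed in $m$ laps around the ring, with lap $j$ treating the arcs $(u,u+j)$ in order. An unmarked arc stays in place. A marked arc keeps its tail and receives a new head, chosen uniformly among the nodes *available* to the tail. It is then called a *shortcut*. If no node is available, the arc stays in place. The resulting graph is $G$.

We allow either of two rules for availability. Under the rule of [1], two distinct nodes are available to each other if they are not currently adjacent. Under the rule of [2], they must in addition not be lattice neighbors. All our results hold for both rules.

**Definition 2 (Cuts and Capacity).** For $S\subset V$, let $\operatorname{out}(S)$ be the number of arcs of $G$ from $S$ to $S^c$, and let $\operatorname{cut}(S)=\operatorname{out}(S)+\operatorname{out}(S^c)$. The *capacity* $c(G)$ is the minimum of $\operatorname{cut}(S)$ over nonempty proper subsets $S$. The maximum flow $f(u,v)$ is the minimum of $\operatorname{cut}(S)$ over sets separating $u$ from $v$.

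Write $\delta$ for the minimum degree. Let $K_v$ count the unmarked arcs with old head $v$, and let $I_v$ count the shortcuts with new head $v$. The graph $G$ is simple and has average degree $k$, so $c(G)\le\delta\le k$. As long as every marked arc finds an available node,

$$\deg v=m+K_v+I_v .$$

The $K_v$ are independent $\mathrm{Bin}(m,1-p)$ variables.

Throughout Sections III and IV we assume $4\le k\le n/8$ and take $n$ large. "With high probability" (whp) means with probability tending to one along any sequence of parameters satisfying the hypotheses. We may therefore pass to subsequences when distinguishing cases. By continuity in $p$, we may also assume $p>0$. The letter $C$ denotes absolute constants.

## III. Degrees and Cuts of the Rewired Lattice

### A. Preliminaries

Put $J=\lceil k+10\ln n\rceil$ and $\rho=1/(n-3m-J)$. Then $\rho\le 3/(2n)$, and $\rho n\to1$ if $m$ is bounded. Define the *capped process* by one change: once some node has received $J$ shortcuts, all $n$ nodes are available to every later arc.

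**Lemma 1.** *In the capped process, conditionally on the past and on all marks, a marked arc lands on any specified node with probability at most $\rho$. Whp $I_v<J$ for all $v$, so that the capped and original processes coincide.*

*Proof.* Before the cap is reached, the nodes unavailable to $u$ are among the following: $u$ itself, its $k$ lattice neighbors, the heads of at most $m-1$ of its own shortcuts, and the tails of fewer than $J$ others. This gives the first claim. Consequently

$$\mathbb E(4/3)^{I_v}\le(1+\rho/3)^{nm}\le e^{m/2},\qquad \mathbb P(I_v\ge J)\le e^{m/2}(3/4)^{J}\le n^{-2}.$$

A union bound over $v$ completes the proof. ∎

From now on, probabilities are computed in the capped process. Unless stated otherwise, the mark of an arc is revealed when the arc is processed. We bound expectations of products over arcs by multiplying deterministic bounds on the successive conditional expectations.

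### B. The Minimum Degree

Let $\mu=pm$, and let

$$D=m+\mathrm{Bin}(m,1-p)+\mathrm{Poisson}(\mu), \tag{2}$$

with independent summands.

**Lemma 2.** *If $kp=o(n/\ln n)$, then uniformly in $t$,*

$$\mathbb P(\delta>t)=\exp\{-n\,\mathbb P(D\le t)\}+o(1).$$

*Proof.* Put $L=\ln n$, $W=\sqrt{\mu L}+L$ and $h_0=\sqrt{\mu L/n}+L/n$.

Give each node $v$ a unit-rate Poisson process $\Pi_v$, its *clock*. The clocks are independent of each other and of the marks. To process a marked arc, run the clocks of the available nodes until one of them rings, and take that node as the new head. All other clocks are paused. By memorylessness, this generates the correct distribution. If $T_v(j)$ is the reading of clock $v$ after lap $j$, then $I_v=\Pi_v(T_v(m))$. We first show that all final readings are close to $\mu$.

Consider an arc whose tail has $A$ available nodes, one of which is $v$. It advances clock $v$ by an amount $\xi$ that is zero with probability $1-p$ and otherwise exponential with mean $1/A\le\rho$. Conditionally on the past, $\mathbb E\xi=p/A$ and $\mathbb E\xi^i\le p\,i!\,\rho^i$. Hence

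$$\ln\mathbb E e^{\lambda(\xi-\mathbb E\xi)}\le2p\rho^2\lambda^2\qquad(|\lambda|\le n/3).$$

These bounds sum to at most $5\mu\lambda^2/n$ over all arcs. Apply the maximal inequality for exponential supermartingales with $|\lambda|=\min\{n/3,\sqrt{nL/\mu}\}$. It shows that whp every clock stays within $O(h_0)$ of the sum of its conditional mean increments, at all times. In particular,

$$T_v(m)\le 3\mu/2+O(h_0)\le2\mu+1 .$$

Chernoff bounds, in maximal form for the clocks, give two more events that hold whp:

- $|\Pi_v(t)-t|=O(W)$ for all $v$ and all $t\le2\mu+1$.
- For all $v$ and $j$, the first $j$ laps contain $pj+O(W)$ marked arcs with tail $v$, and $pj+O(W)$ marked arcs with old head $v$.

Work on these events and that of Lemma 1, and set $H=\max_{v,j}|T_v(j)-pj|$. Each node has three counters: shortcuts sent, incoming lattice arcs lost, and shortcuts received. Throughout lap $j$, all three equal $pj+O(W+H)$. The number of nodes available to any given node during that lap is therefore $a_j+O(W+H)$. Here $a_j=n-k-1$ under the rule of [1], and $a_j=n-k-1-2pj$ under the rule of [2]. Moreover, the set of nodes available to $v$ undergoes only $O(W+H)$ changes during the lap.

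Availability is symmetric. Thus the number $N$ of tails in lap $j$ to which $v$ is available at their turn is also $a_j+O(W+H)$. Each such tail $u$ has $A_u=N+O(W+H)$ available nodes, and $A_u\ge2n/3$. The conditional mean increments of clock $v$ in this lap sum to

$$p\sum_u\frac1{A_u}=p+p\sum_u\frac{N-A_u}{NA_u}=p+O\Big(\frac{p(W+H)}n\Big).$$

Summing over laps gives $H\le C\mu(W+H)/n+Ch_0$. Since $\mu=o(n)$, we conclude that whp

$$H\le h:=C(\mu W/n+h_0).$$

Let $\mu^-=\max\{\mu-h,0\}$ and $\mu^+=\mu+h$. Whp, for every $v$,

$$m+K_v+\Pi_v(\mu^-)\le\deg v\le m+K_v+\Pi_v(\mu^+).$$

The lower bounds are independent and identically distributed over $v$, and so are the upper bounds. Write $F_\nu$ for the distribution function of (2) with Poisson mean $\nu$. Then

$$(1-F_{\mu^-}(t))^n-o(1)\le\mathbb P(\delta>t)\le(1-F_{\mu^+}(t))^n+o(1).$$

It remains to show that $F_{\mu^\pm}(t)=(1+o(1))F_\mu(t)+O(n^{-2})$, uniformly in $t$.

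If $\mu\le1$, then $h\to0$. The claim follows from $e^{-h}F_\nu\le F_{\nu'}\le F_\nu$, which holds for $\nu\le\nu'\le\nu+h$.

If $\mu>1$, the hypothesis on $kp$ gives

$$hW/\mu=O\big(W^2/n+L^{3/2}/\sqrt n\big)=o(1).$$

In particular $h=o(\mu)$ and $h=o(W)$. The three Poisson laws put mass $1-O(n^{-2})$ on the integers $i$ with $|i-\mu|\le CW$. For these $i$ we have $i=O(W^2)$, and the logarithm of the ratio of the probabilities under $\mu^\pm$ and under $\mu$ is

$$\mp h+i\ln(1\pm h/\mu)=\pm(i-\mu)h/\mu+O(ih^2/\mu^2)=o(1).$$

Convolving with the binomial law proves the claim. ∎

### C. Counting Cuts in the Ring Lattice

In this subsection and the next, $S$ is a set of size $s$ with $m<s\le n/2$. Let $b_j(S)$ count the lattice arcs $(u,u+j)$ that leave $S$, and let $b(S)=\sum_{j\le m}b_j(S)$. Equally many lattice arcs of each length enter $S$. Put $B=m(m+1)/2$.

Call $S$ *gapped* if $S^c$ contains $m$ consecutive nodes. If $S$ is not gapped, every node outside $S$ is the head of a lattice arc from $S$, so $b(S)\ge n/2$.

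If $S$ is gapped, open the ring at such a gap and list $S$ as $v_1<\dots<v_s$. There are $ms-B$ index pairs $(i,j)$ with $0<j-i\le m$. Call such a pair *lost* if $v_j-v_i>m$. The remaining pairs correspond exactly to the lattice arcs inside $S$, so

$$b(S)=B+\#\{\text{lost pairs}\}. \tag{3}$$

In both cases, $b(S)\ge\min\{B,n/2\}$.

**Lemma 3.** *Let $Z_s(z)=\sum_{|S|=s}z^{b(S)}$ and $\beta=\min\{B,2k\}$. There is an absolute constant $z_0\in(0,1/16]$ such that, for $0<z\le z_0$,*

$$Z_s(z)\le\begin{cases}Cn\,z^{B}e^{zn/24},&m\in\{2,3\},\\[2pt] Cn\,z^{\beta}e^{Cz^2n},&m\ge4.\end{cases}$$

*Proof.* Suppose first that $m\ge16$, so that $b(S)\ge4k$. Since $2b_j(S)=|S\,\triangle\,(S+j)|$, the triangle inequality gives $b_1\le b_j+b_{j+1}$. Hence $b\ge8b_1$, and therefore $b\ge2k+4b_1$. At most $2\binom n{2r}$ sets have $b_1=r$. It follows that

$$Z_s(z)\le2z^{2k}(1+z^2)^n .$$

Now let $m\le15$. The sets that are not gapped contribute at most $2^nz^{n/2}\le z^B$. For a gapped set, put $d_i=v_{i+1}-v_i$. Call $d_i$ *long* if $d_i>m$, and let $\ell$ be the number of long steps. Define

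$$\mathcal A=\{i\le s-m:\ v_{i+m}-v_i>m\}.$$

If $i\le s-m$ and $i\notin\mathcal A$, then $d_i=1$. Thus $\ell\le|\mathcal A|+m$. To recover $S$ from $\mathcal A$, we specify $v_1$, then for each undetermined step either its value in $\{1,\dots,m\}$ or the fact that it is long, and finally the values of the long steps. These last values have sum at most $n$. So the number of sets with given $\mathcal A$ and $\ell$ is at most

$$n\,(m+1)^{|\mathcal A|+m}\binom n\ell .$$

If $i\in\mathcal A$ and $1<i<s-m$, then one of $d_i,\dots,d_{i+m-1}$ exceeds $1$. Because $m\ge2$, this forces $i-1\in\mathcal A$ or $i+1\in\mathcal A$. Thus every maximal interval of $\mathcal A$, except possibly $\{1\}$ and $\{s-m\}$, has length at least two. For $w\le1/2$, summing over the possible sets $\mathcal A$ gives

$$\sum_{\mathcal A}w^{|\mathcal A|}\le(1+w)^2\Big(1+\frac{w^2}{1-w}\Big)^s\le4e^{2w^2s}. \tag{4}$$

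Each $i\in\mathcal A$ yields the lost pair $(i,i+m)$, and each long step yields the lost pair $(i,i+1)$. If $m\ge4$, each long step yields one more: $(i,i+2)$ when $i\le s-2$, and $(s-3,s)$ when $i=s-1$. All these pairs are distinct.

For $m\ge4$, equation (3) therefore gives $b\ge B+|\mathcal A|+2\ell$. The result follows from $\sum_\ell\binom n\ell z^{2\ell}\le e^{z^2n}$ and from (4) with $w=(m+1)z$.

For $m\in\{2,3\}$ we have $b\ge B+|\mathcal A|+\ell$, and

$$\sum_{\ell\le|\mathcal A|+m}\binom n\ell z^\ell\le48^{|\mathcal A|+m}e^{zn/48}.$$

Apply (4) with $w=48(m+1)z$, and take $z_0$ small enough that $w\le1/2$ and $2w^2s\le zn/48$. ∎

### D. Cuts after Rewiring

Fix a small absolute constant $\varepsilon>0$, to be chosen in the next proof. Call $S$ *light* if $ps\le\varepsilon n$, and *heavy* otherwise. To compare the cut of $S$ with the degree of a node $u\in S$, define

$$Y(S,u)=\operatorname{out}(S)-\#\{\text{shortcuts from }S\text{ to }u\}.$$

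The shortcuts that reach $u$ from outside $S$ also cross the cut. Hence

$$\operatorname{cut}(S)\ge Y(S,u)+I_u,\qquad\text{whereas}\qquad\deg u\le k+I_u. \tag{5}$$

**Lemma 4.** *The following statements hold whp, simultaneously for all light sets $S$.*

1. *If $m\ge5$, or if $m=4$ and $np\to\infty$, then $Y(S,u)\ge k$ for every $u\in S$.*
2. *If $m\in\{2,3\}$ and $np\to\infty$, then $\operatorname{out}(S)\ge B-1$.*

*Proof.* For part 1, put $x=ps/n+\sqrt{p/n}$ and $z=3x$. For small $\varepsilon$ we have $z\le z_0$. Each of the $ms$ arcs with tail in $S$ contributes some $y\in\{-1,0,1\}$ to $Y(S,u)$.

If the old head of the arc is outside $S$, then conditionally on the past,

$$\mathbb E x^y\le x+p\rho s+p\rho/x\le\tfrac52x .$$

If the old head is inside $S$, the arc moves outside with conditional probability at least $p(1-\rho s)\ge p/4$. Thus

$$\mathbb E x^y\le1-\frac p8+\frac{p\rho}x\le1-\frac p8+\frac3{2s}.$$

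Since $\frac52e^{1/8}<3$, multiplying these bounds gives $\mathbb E x^{Y(S,u)}\le z^{b(S)}e^{k-pms/8}$. By Markov's inequality,

$$\mathbb P\big(Y(S,u)\le k-1\big)\le9^kz^{b(S)-k+1}e^{-ps/2}.$$

Let $g=3$ if $m=4$, and $g=6$ if $m\ge5$. Then $9^kz^{\beta-k+1}\le Cz^g$. Indeed, the exponent $\beta-k+1$ equals $3,6,10$ for $m=4,5,6$, and equals $k+1$ for $m\ge7$.

We also have $z^2n\le18(\varepsilon ps+1)$. Choose $\varepsilon$ so small that the factor $e^{Cz^2n}$ in Lemma 3 is $O(e^{ps/4})$. A union bound over $S$ and $u$ now bounds the failure probability by

$$Cn\sum_{s\le n/2}s\Big[(ps/n)^g+(p/n)^{g/2}\Big]e^{-ps/4}.$$

Recall that $\sum_s s^ie^{-ps/4}=O(p^{-i-1})$ for fixed $i$. For $g=3$ the bound is $O\big((np)^{-2}+(np)^{-1/2}\big)$. For $g=6$ it is $O(n^{-2})$, where we also use that $(ps)^6e^{-ps/4}$ is bounded. This proves part 1.

For part 2, take $x=ps/n$ and $z=3x$. The same computation, without the terms involving $u$, gives $\mathbb E x^{\operatorname{out}(S)}\le z^{b(S)}e^{-ps/4}$. By Lemma 3, the probability that some light set has $\operatorname{out}(S)\le B-2$ is at most

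$$Cn\sum_s(ps/n)^2e^{-ps/8}=O\big(1/(np)\big).\qquad∎$$

**Lemma 5.** *There is an absolute constant $\kappa>0$ such that whp every heavy set satisfies $\operatorname{cut}(S)\ge\kappa mn$. For each fixed $\eta>0$, whp every heavy set with $s\le(1/2-\eta)n$ satisfies $\operatorname{out}(S)\ge m$.*

*Proof.* Every arc with tail in $S$ ends outside $S$ with conditional probability at least $p/4$. Hence

$$\mathbb E\,2^{-\operatorname{out}(S)}\le(1-p/8)^{ms}\le e^{-\varepsilon mn/8}.$$

If $m\ge16/\varepsilon$, a union bound over at most $2^n$ sets shows that whp $\operatorname{out}(S)\ge\varepsilon mn/16$ for all heavy $S$. This proves both claims in that case.

Suppose now that $m<16/\varepsilon$, so that $\rho n\to1$. We use only the first two laps. Fix $s$ and put $\theta=s/n$, so that $p\theta>\varepsilon$. For $T\in\{S,S^c\}$ and $j\in\{1,2\}$, define

$$w_j(T)=\Big(\frac{p|T|}n\Big)^{b_j(S)}\Big(1-p+\frac{p|T|}n\Big)^{|T|-b_j(S)},\qquad q_j(S)=w_j(S)\,w_j(S^c).$$

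Each arc of lap $j$ with tail in $T$ corresponds to one factor $\varphi>\varepsilon$ of $w_j(T)$. Its conditional probability of ending in $T$ is at most $\rho n\varphi$. Given a constant $\gamma\in(0,1)$, put $x=\varepsilon\gamma/2$. Then $x+\rho n\varphi\le e^\gamma\varphi$ for large $n$, and therefore

$$\mathbb E x^{\operatorname{cut}(S)}\le e^{2\gamma n}q_1(S)q_2(S),\qquad\mathbb E x^{\operatorname{out}(S)}\le e^{2\gamma n}w_1(S)w_2(S). \tag{6}$$

Let $\chi$ be the indicator function of $S$. Then $q_j(S)=\prod_vP\big(\chi(v+j),\chi(v)\big)$, where

$$P=\begin{pmatrix}1-p\theta&p\theta\\ p(1-\theta)&1-p+p\theta\end{pmatrix}$$

has rows and columns indexed by $0,1$. Its eigenvalues are $1$ and $1-p$. The permutation $v\mapsto v+j$ has at most two cycles. Summing the product over all functions $\chi:V\to\{0,1\}$, with $\theta$ held fixed, gives one trace of a power of $P$ for each cycle. Hence

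$$\sum_{|S|=s}q_j(S)\le4. \tag{7}$$

Every entry of $P$ is at most $1-p\theta$, so $q_2(S)\le e^{-\varepsilon n}$. With $\gamma=\varepsilon/4$, the first expectation in (6), summed over all heavy sets, is at most $4ne^{-\varepsilon n/2}$. By Markov's inequality, whp all their cuts exceed $\varepsilon n/(4\ln(1/x))$. Since $m$ is bounded, the first claim follows.

For the second claim, write

$$\frac{w_j(S)}{w_j(S^c)}=\left[\frac{\theta(1-p\theta)}{(1-\theta)(1-p+p\theta)}\right]^{b_j(S)}\frac{(1-p+p\theta)^s}{(1-p\theta)^{n-s}} .$$

The bracket is at most one, because its denominator exceeds its numerator by $(1-2\theta)(1-p)$. The logarithm of the last fraction is

$$-n\theta(1-\theta)\sum_{i\ge2}\frac{p^i}i\big[(1-\theta)^{i-1}-\theta^{i-1}\big]\le-\varepsilon^2\eta n,$$

as we see by keeping only the term $i=2$. Thus $w_j(S)^2\le e^{-\varepsilon^2\eta n}q_j(S)$. Now use $w_1w_2\le(w_1^2+w_2^2)/2$ and (7), and take $\gamma=\varepsilon^2\eta/4$ in (6). The failure probability is at most $4nx^{-m}e^{-\varepsilon^2\eta n/2}=o(1)$. ∎

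Lemma 4 leaves out the case of small degree and very few rewired edges. It can be handled directly.

**Lemma 6.** *Let $m\le4$ and $p\le n^{-2/3}$. Whp every $S$ with $m<s\le n/2$ satisfies $\operatorname{cut}(S)\ge\delta$ and $\operatorname{out}(S)\ge m$. If $m=4$, its cut also exceeds the maximum degree.*

*Proof.* Each of the following events fails with probability $O(np^2)=o(1)$:

- The tails of distinct marked arcs are more than $k$ apart.
- No node receives two shortcuts.
- No old head of a marked arc receives a shortcut.

Assume all three, and assume also that there are $o(n)$ marks, which holds whp. The maximum degree is then at most $k+1$. If there is no mark, both $\operatorname{cut}(S)\ge m(m+1)$ and $\operatorname{out}(S)\ge B$ hold, and we are done. Otherwise $\delta\le k-1$.

Suppose that the lattice cut of $S$ has $t$ marked and $t'$ unmarked edges, so that $t+t'\ge m(m+1)$. Each marked cut edge lies in at least $m-1$ lattice triangles, and each such triangle contains exactly one other cut edge. These other edges are unmarked and distinct, because the marked edges are far apart. Hence $t'\ge(m-1)t$, and so

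$$\operatorname{cut}(S)\ge t'\ge m^2-1 .$$

For $m=2,3,4$ this bound is $3,8,15$, which proves the statements about cuts.

If $S$ is not gapped, then $\operatorname{out}(S)\ge n/2-o(n)$. If it is gapped, consider its last two nodes. When they are within distance $m$, at least $2m-1$ of their lattice arcs leave $S$, and at most one of these is marked. Otherwise all $2m$ leave $S$, and at most two are marked. In both cases $\operatorname{out}(S)\ge2m-2\ge m$. ∎

## IV. Capacity Results for Small-World Networks with Rewiring

### A. The Exact Capacity

The preceding lemmas combine to give our main result.

**Theorem 1 (The bottleneck is a single node).** *Let $p\in[0,1]$ be arbitrary.*

1. *If $4\le k\le n/8$, then whp $c(G)=\delta$.*
2. *If $8\le k\le n/8$, then whp $f(u,v)=\min\{\deg u,\deg v\}$ for all pairs $u\ne v$.*

*Proof.* It suffices to consider the smaller side $S$ of a cut. Let $s=|S|$ and $u\in S$.

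If $s\le m$, we use that $G$ is simple and that all degrees are at least $m$:

$$\operatorname{cut}(S)\ge\deg u+(s-1)m-s(s-1)\ge\deg u .$$

If $s>m$ and $S$ is heavy, Lemmas 1 and 5 give $\operatorname{cut}(S)\ge\kappa mn\ge k+J\ge\deg u$. Only the light sets with $s>m$ remain.

Let $m\ge4$. Either Lemma 6 applies, or part 1 of Lemma 4 applies together with (5). In both cases $\operatorname{cut}(S)\ge\deg u$ for all such $S$ and all $u\in S$. The smaller side of a cut separating two nodes contains one of them, so $f(u,v)\ge\min\{\deg u,\deg v\}$. The reverse inequality is immediate. This proves part 2, and also part 1 for $m\ge4$.

Let $m\in\{2,3\}$. By Lemma 6 we may assume $p>n^{-2/3}$. Since $\mathbb P(D\le k-1)\ge pe^{-\mu}$, Lemma 2 gives $\delta\le k-1$ whp. For $m=3$, part 2 of Lemma 4 yields $\operatorname{cut}(S)\ge5\ge\delta$, as required.

For $m=2$, the same lemma yields $\operatorname{out}(S)\ge2$. If $p\ge n^{-1/4}$, then $n\,\mathbb P(D=2)=np^2e^{-2p}\to\infty$. So $\delta=2$ whp, and we are done.

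Suppose finally that $m=2$ and $n^{-2/3}<p<n^{-1/4}$. The number $M$ of marks is whp less than $n/2$. Call a node *exposed* if both of its incoming lattice arcs are marked. Conditionally on the marks, the first exposed node, if there is one, receives a shortcut with probability at most $\rho M$. As $\mathbb E[\rho M]=O(p)$, whp the existence of an exposed node implies $\delta=2$.

Now assume that a light set has $\operatorname{cut}(S)<\delta$. Then $\delta=3$ and $\operatorname{cut}(S)=\operatorname{out}(S)=2$, so no arc of $G$ enters $S$. All $b(S)$ lattice arcs entering $S$ are therefore marked, and $b(S)<n/2$. Hence $S$ is gapped, and its first node is exposed. This contradicts $\delta=3$. ∎

Part 2 also determines multicast rates. Suppose that each edge carries unit rate in each direction. By the network coding theorem [13], the multicast capacity from a source $u$ to a set $T$ of sinks is $\min_{v\in T}f(u,v)$. For $8\le k\le n/8$, this is whp the smallest degree in $T\cup\{u\}$, simultaneously for every choice of $u$ and $T$.

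### B. The Distribution of the Capacity

**Theorem 2.** *Let $4\le k\le n/8$ and $kp=o(n/\ln n)$. With $D$ as in (2),*

$$\sup_t\Big|\,\mathbb P\big(c(G)>t\big)-\exp\{-n\,\mathbb P(D\le t)\}\,\Big|\longrightarrow0 .$$

*Proof.* Combine part 1 of Theorem 1 with Lemma 2. ∎

We can now say precisely when rewiring alters the capacity, and by how much.

**Corollary 1.** *Under the hypotheses of Theorem 2, the following hold.*

1. *$c(G)=k$ whp if and only if $nkp\to0$.*
2. *$c(G)=k/2$ whp if and only if $n(pe^{-p})^{k/2}\to\infty$.*
3. *If $k\to\infty$, then $c(G)/k\to1$ in probability if and only if $k\ln(e/p)/\ln n\to\infty$.*
4. *If $p\in(0,1]$ is fixed and $k/\ln n\to\alpha\in(0,\infty)$, then $c(G)/k\to(1+y_*)/2$ in probability. Here $y_*=\min\{y\in[0,1]:\alpha R(y)\le2\}$, and*
$$R(y)=\sup_{0<x\le1}\big[y\ln x-\ln(p+(1-p)x)+p(1-x)\big].$$
5. *If $kp/\ln n\to\infty$, then $(k-c(G))/\sqrt{kp(2-p)\ln n}\to1$ in probability.*

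*Proof.* The variable $D-m$ is a sum of $m$ independent copies of $X=\mathrm{Bernoulli}(1-p)+\mathrm{Poisson}(p)$, which has mean $1$ and variance $p(2-p)$. Put $\sigma^2=mp(2-p)$.

For part 1, it suffices to show that $\mathbb P(D<k)$ has order $\min\{\mu,1\}$. If $\mu\le1$, it lies between $(1-e^{-\mu})e^{-\mu}$ and $\mu$. If $\mu>1$, the centered variable $D-k$ has fourth moment $O(\sigma^4)$. It is therefore negative with probability bounded away from zero.

Part 2 follows from $D\ge m$ and $\mathbb P(D=m)=(pe^{-p})^m$.

For part 3, fix $y\in(0,1)$ and let $j=\lceil ym\rceil$. The event $D\le k-j$ requires at least $j$ of the Bernoulli variables to vanish, so it has probability at most $(ep/y)^{ym}$. Since $X\ge0$ and $\mathbb EX^2\le2$, the lower-tail Chernoff bound also gives $e^{-y^2m/4}$. Using the first bound for $p\le y^2/e^3$ and the second otherwise, we get

$$\mathbb P(D\le k-j)\le\exp\{-\kappa_y\,m\ln(e/p)\}$$

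for some $\kappa_y>0$. This proves sufficiency.

Conversely, require the first $j$ copies of $X$ to vanish, and apply Markov's inequality to the sum of the others. This gives

$$\mathbb P(D\le k-j)\ge(p/e)^j/(m+1).$$

Suppose that $m\ln(e/p)\le a\ln n$ along a subsequence, with $a\ge1$ fixed, and take $y=1/(4a)$. Then $j\le2ym$ for large $m$, so $n\,\mathbb P(D\le k-j)\ge\sqrt n/(m+1)\to\infty$. Hence $c(G)\le(1-y/2)k$ whp along that subsequence.

For part 4, $R$ is the lower-tail rate function of $X$. It is continuous and strictly decreasing on $[0,1]$, with $R(1)=0$. Cramér's theorem [14] gives $n\,\mathbb P(D\le m+ym)=n^{1-\alpha R(y)/2+o(1)}$ for $y\in[0,1]$, and Theorem 2 applies.

For part 5, we have $\ln\mathbb Ee^{\lambda(D-k)}=\sigma^2\lambda^2/2+O(\mu|\lambda|^3)$ for $|\lambda|\le1$, and $\sigma^2/\ln n\to\infty$. The Gärtner–Ellis theorem [14], at speed $\ln n$, gives

$$\mathbb P\big(D\le k-y\sigma\sqrt{\ln n}\big)=n^{-y^2/2+o(1)}\qquad(y>0).$$

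The threshold in Theorem 2 is thus $y=\sqrt2$. ∎

In the range of part 5, the loss allowed by (1) exceeds the true loss by the asymptotic factor $\sqrt{2(d+2)/(p(2-p))}$. This factor is always greater than $2$, and it is unbounded as $p\to0$.

### C. Edge-Disjoint Spanning Trees

Although the minimum cut can fall by one half, a related quantity does not change at all. The maximum number of edge-disjoint spanning trees is the rate at which indivisible streams can be broadcast by routing when the two directions of an edge share its capacity. We use the following characterization.

**Theorem 3 (From [15], [16]).** *A graph contains $m$ edge-disjoint spanning trees if and only if every partition of its nodes into $t$ parts has at least $m(t-1)$ edges between different parts.*

**Theorem 4 (Rewiring preserves the tree packing number).** *For $4\le k\le n/8$ and arbitrary $p\in[0,1]$, whp the maximum number of edge-disjoint spanning trees in $G$ is exactly $k/2$.*

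*Proof.* The graph has $nm<(m+1)(n-1)$ edges, which gives the upper bound. The number of edges between the parts $S_1,\dots,S_t$ of a partition is $\sum_i\operatorname{out}(S_i)$. By Theorem 3, it suffices to show that at most one part has $\operatorname{out}(S_i)<m$.

A set of size $1\le s\le m$ has $\operatorname{out}(S)\ge ms-\binom s2\ge m$. Lemmas 4 and 6 give $\operatorname{out}(S)\ge m$ for the light sets with $m<s\le n/2$. Lemma 5, with $\eta=\kappa/4$, gives the same for the heavy sets with $s\le(1/2-\eta)n$.

Suppose that two parts $S_1,S_2$, with $|S_1|\le|S_2|$, both violate this bound. Then $S_1$ is heavy, and both parts have more than $(1/2-\eta)n$ nodes. An arc in the cut of $S_1$ leaves $S_1$, or leaves $S_2$, or has its tail among the fewer than $2\eta n$ other nodes. Hence

$$\operatorname{cut}(S_1)<2m+2\eta mn<\kappa mn,$$

which contradicts Lemma 5. ∎

## V. Concluding Remarks

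For $4\le k\le n/8$, whatever capacity is lost through rewiring is, with high probability, lost at a single node. The statement that rewiring does not alter capacity therefore has a precise range of validity. For the minimum cut, when $k\to\infty$ and $kp=o(n/\ln n)$, it holds to first order exactly when $k\ln(e/p)\gg\ln n$. For the number of edge-disjoint spanning trees, it holds exactly and for every $p$.

We have not optimized the restriction $k\le n/8$, and we do not determine the distribution of the capacity when $kp$ is of order $n/\ln n$ or larger. The models of [2] with added shortcuts, including the navigable ones, are not treated here. It would be interesting to know for which distance exponents their maximum flows are also determined by degrees.

## Appendix: Sharpness of the Degree Thresholds

**Theorem 5.** *For $k=2$ and $p=1/n$, the identity $c(G)=\delta$ fails with probability bounded away from zero. The same is true of the identity in part 2 of Theorem 1 for $k=4$, $p=1/n$, and for $k=6$, $p=1/2$.*

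*Proof.* Let $k\in\{2,4\}$ and $p=1/n$. With probability bounded away from zero, all of the following occur:

- Exactly two arcs are marked, both in the first lap.
- They divide the ring into two intervals of at least $n/4$ nodes each.
- Each is rewired to an interior node of the interval containing its tail.

For $k=2$ the network is then disconnected, although $\delta\ge1$. For $k=4$ the two intervals are joined by $6-2=4$ edges, although each contains a node of degree $5$.

Let $k=6$ and $p=1/2$. Consider $\lfloor n/20\rfloor$ blocks $S=\{i+1,\dots,i+8\}$, spaced $20$ apart. Each block is incident with $30$ lattice arcs. Call it *prepared* if the marked ones among these are exactly the six arcs entering $S$ and the arc $(i+8,i+9)$. Blocks are prepared independently with probability $2^{-30}$, so whp $\Theta(n)$ of them are prepared.

A prepared block *succeeds* if $(i+8,i+9)$ is rewired to $i+4$ and no other shortcut lands in $S$. Condition on the marks. The node $i+4$ is available to $i+8$, so by Lemma 1 a prepared block succeeds with probability at least

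$$n^{-1}(1-8\rho)^{3n}=\Omega(1/n).$$

Any two given blocks both succeed with probability at most $\rho^2$. The number of successes thus has mean $\Omega(1)$ and second moment $O(1)$. It is therefore positive with probability bounded away from zero.

A successful block has $\operatorname{cut}(S)=5$ and $\deg(i+4)=7$. Its degrees sum to $2\cdot19+5=43<48$, so some node $v\notin S$ has degree at least $7$. Hence

$$f(i+4,v)\le5<\min\{\deg(i+4),\deg v\}.\qquad∎$$
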